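\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\pspace}{\textsc{PSpace}}
\newcommand{\expspace}{\textsc{ExpSpace}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\type}{\mathit{type}}
\newcommand{\init}{\mathit{init}}
\newcommand{\halt}{\mathit{halt}}
\newcommand{\step}{\mathit{step}}
\newcommand{\marked}{\mathit{marked}}

\title{Monitorability of Alternation-Free HyperLTL:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Monitorability of Alternation-Free HyperLTL}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A specification is monitorable if every finite observation can be continued
to one that settles it. Finkbeiner, Hahn, Stenger, and Tentrup state that
deciding monitorability of alternation-free HyperLTL formulas is
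\pspace-complete in their unbounded sequential model, where a continuation may
add traces. With their definitions this is false: we show that the problem is
undecidable, already for two universal quantifiers. We give a short proof of
\pspace-completeness for two corrected versions, both covering all
alternation-free formulas: (1)~the condition on the body of the formula that
their proof sets out to decide, and (2)~monitorability in their bounded
sequential model, where a continuation keeps the number of traces. The proof
exchanges two quantifiers and so reduces the question to graph reachability.
It relies only on Savitch's theorem and the complexity of LTL satisfiability,
and it also shows that monitorability of LTL formulas is \pspace-complete.
\end{abstract}

\section{Introduction}

\emph{Hyperproperties}~\cite{CS} are requirements on the set of all executions
of a system. The logic HyperLTL~\cite{HyperLTL} expresses them by placing
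trace quantifiers in front of an LTL formula, called the \emph{body}. For
instance,
\[
  \forall\pi.\forall\pi'.\ \G(o_\pi\leftrightarrow o_{\pi'})
\]
says that all executions produce the same output. This formula is
\emph{monitorable}: whatever a monitor has seen, some further observation would
give it a verdict.

Finkbeiner, Hahn, Stenger, and Tentrup~\cite{FHST} define monitorability for
three input models. Their main complexity result~\cite[Theorem~2]{FHST} states
that the decision problem is \pspace-complete for alternation-free formulas in
the \emph{unbounded sequential} model. Their argument has two steps. The
first~\cite[Theorem~1]{FHST} identifies monitorability of a universal formula
with the following condition on its body $\psi$:
\begin{equation}\tag{C}\label{C}
  \psi\text{ is valid, or every finite word extends to a bad prefix of }\psi.
\end{equation}
The second decides~\eqref{C} by an unspecified modification of an algorithm of
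Bauer~\cite{Bauer}. The theorem cannot be proved as stated, because it is
false. We refute it and give a short proof of what remains true.

\paragraph{Unbounded sequential model.}
The first step overlooks that a verdict can come from new traces rather than
from extensions of the observed ones. Monitorability of alternation-free
formulas in this model is in fact equivalent to the halting problem
(Theorem~\ref{thm:unbounded}).

\paragraph{Polynomial space.}
The conclusion of the second step is true: deciding~\eqref{C} is
\pspace-complete. So is monitorability of alternation-free formulas in the
\emph{bounded sequential} model, which keeps the number of traces unchanged
(Theorem~\ref{thm:hyper}). The idea is as follows. Record of an infinite word
only the set $s$ of subformulas that it satisfies. Prepending a letter changes
$s$ deterministically, and the second part of~\eqref{C} takes the form
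$\forall u\,\exists v\,\forall s.\ \psi\notin uvs$. We show that the two
universal quantifiers can be exchanged. The outer quantifier then ranges over
objects of polynomial size, and the other two are reachability questions. The
whole argument consists of Lemma~\ref{lem:swap} and Theorem~\ref{thm:ltl}. It
needs no B\"uchi condition, subset construction, or liveness test.

\paragraph{Formulas with alternation.}
Corollaries~2 and~3 of~\cite{FHST} state \pspace-completeness for arbitrary
formulas in the bounded sequential and \emph{parallel} models. As defined
there, both problems are undecidable (Theorem~\ref{thm:alternation}). If
verdicts concern only a given number of executions read in lockstep, that
number being written in unary, the problem is \pspace-complete for each fixed
number of quantifiers and \expspace-complete in general
(Corollary~\ref{cor:closed}).

\paragraph{Structure of this Article.}
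Section~\ref{sec:defs} fixes the definitions. Section~\ref{sec:pspace} proves
the complexity bounds, and Section~\ref{sec:undec} proves the undecidability
results. Section~\ref{sec:concl} concludes.

\paragraph{Related Work.}
Monitorability goes back to Pnueli and Zaks~\cite{PZ}. Bauer~\cite{Bauer}
stated that it is \pspace-complete for LTL, and he already worked with pairs of
tableau nodes. His algorithm assumes, however, that LTL liveness is in \pspace.
That problem is \expspace-complete, as shown by Kupferman and Vardi~\cite{KV}
and by Muscholl and Walukiewicz (see~\cite{DMW}). Diekert, Muscholl, and
Walukiewicz~\cite{DMW} list the complexity of LTL monitorability as open
between \pspace{} and \expspace. We know of no earlier correct proof of the
\pspace{} bound.\footnote{As we recall it, Peled and Havelund~\cite{PH} state
\expspace-completeness, by equating monitorability of $\F\psi$, for satisfiable
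$\psi$, with the existence of a good prefix of $\psi$. We have not rechecked
their text. Such a lower bound is incompatible with Theorem~\ref{thm:ltl}, and
that equivalence fails for $\psi=(a\leftrightarrow\F\G a)$, which has no good
prefix although $\F\psi$ is valid.}

The ingredients of our proof are classical. Sets of subformulas are the tableau
nodes of~\cite{SC}, and evaluating them from right to left is familiar from
offline monitoring~\cite{FS}. Lemma~\ref{lem:swap} is a reset-word argument in
the manner of \v{C}ern\'y~\cite{Cerny}. The existence of one word that forces a
verdict after every prefix is~\cite[Proposition~3]{DMW}. Rampersad, Shallit,
and Xu~\cite{RSX} use reset words for the closely related factor universality
problem of deterministic automata. What we add is to run this argument on the
tableau, read backwards, instead of on the doubly exponential monitor.

Counter machines were encoded in HyperLTL by Mascle and Zimmermann~\cite{MZ}.
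Using the unobserved suffix as a universally quantified choice is the idea
behind the lower bound for liveness~\cite{KV}. The abstract of the journal
version~\cite{FHSTj} of~\cite{FHST} reports undecidability for general formulas
and retains \pspace-completeness for alternation-free ones. All definitions and
theorem numbers quoted here are those of~\cite{FHST}.

\section{HyperLTL and Monitorability}\label{sec:defs}

This section recalls the logic and the three input models. Let $\ap$ be a
finite set of propositions, given as part of the input, and let
$\Sigma=2^{\ap}$. Traces are finite or infinite words over $\Sigma$. For sets
of traces, $U\preceq V$ means that each member of $U$ is a prefix of some
member of $V$. We then say that $V$ \emph{extends} $U$. Note that $V$ may also
contain traces unrelated to $U$.

\subsection{HyperLTL}

LTL formulas are built from propositions with Boolean connectives, $\mathsf X$
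(next) and $\mathsf U$ (until), and are interpreted over infinite words.
The operators $\mathsf F$ and $\mathsf G$ are the usual abbreviations. We use
that LTL satisfiability is \pspace-complete~\cite{SC} and that nondeterministic
polynomial space equals \pspace~\cite{Savitch}.

A HyperLTL formula has the form $\varphi=Q_1\pi_1\dots Q_k\pi_k.\,\psi$, where
$k\ge1$, $Q_i\in\{\forall,\exists\}$, and $\psi$ is an LTL formula over the
propositions $a_{\pi_i}$ with $a\in\ap$. On a set $T\subseteq\Sigma^\omega$,
the quantifiers range over $T$, and $\psi$ is evaluated on the $k$ chosen
traces, read as one word with $k$ tracks. The formula is \emph{universal} if
all $Q_i$ are $\forall$, and \emph{alternation-free} if all $Q_i$ are equal.
Every subset of a model of a universal formula is again a model.

For $b\ge1$, the \emph{unfolding} $\varphi^b$ is the LTL formula over $b$
tracks obtained by replacing each $\forall$ by a conjunction, and each
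$\exists$ by a disjunction, over the tracks. Thus
$(t_1,\dots,t_b)\models\varphi^b$ iff $\{t_1,\dots,t_b\}\models\varphi$. In
particular, $\varphi^1$ is $\psi$ with all trace variables identified.

\subsection{Monitorability}

A finite word is \emph{good} for an LTL formula if all its infinite extensions
satisfy the formula, and \emph{bad} if none does. The formula is
\emph{monitorable} if every finite word has a good or bad finite extension. We
call it \emph{refutable} if every finite word has a bad finite extension. So
\eqref{C} says that $\psi$ is valid or refutable.

Likewise, a finite set $U\subseteq\Sigma^*$ is \emph{good} for a HyperLTL
formula $\varphi$ if all $T\subseteq\Sigma^\omega$ with $U\preceq T$ satisfy
$\varphi$, and \emph{bad} if none does. In either case we call $U$
\emph{conclusive}. Following~\cite{FHST}, $\varphi$ is \emph{monitorable}
\begin{itemize}
\item in the \emph{unbounded sequential model} if every finite
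  $U\subseteq\Sigma^*$ has a conclusive extension $V$;
\item in the \emph{bounded sequential model} if every nonempty finite $U$ has a
  conclusive extension $V$ with $|V|=|U|$;
\item in the \emph{parallel model} with bound $b\ge1$ if every $U$ of size $b$
  has a conclusive extension $V$ of size $b$.
\end{itemize}
Two details differ from the displayed formulas in~\cite{FHST}. First, those
formulas read ``$\exists V.\ U\preceq V\Rightarrow\dots$'', which any $V$ not
extending $U$ would satisfy, so we read a conjunction. In the unbounded model
both readings agree (Lemma~\ref{lem:unbounded}). Second, they admit
$U=\emptyset$ in the bounded sequential model. Our theorems hold with that
convention too, as noted in the proofs.

Negation exchanges good and bad sets. Hence, among alternation-free formulas,
it suffices to treat universal ones. For an existential formula,
condition~\eqref{C} is understood as applied to its negation.

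\begin{lemma}\label{lem:good}
Let $\varphi$ be universal with body $\psi$. If $\psi$ is valid, every finite
set is good. Otherwise no set is good.
\end{lemma}
\begin{proof}
If $\psi$ is valid, every trace set satisfies $\varphi$. Otherwise
$\Sigma^\omega$ violates $\varphi$, and $\Sigma^\omega$ extends every $U$.\qed
\end{proof}

\section{Deciding Monitorability in Polynomial Space}\label{sec:pspace}

We first exchange the quantifiers and apply the result to LTL. We then transfer
the bounds to HyperLTL.

\subsection{LTL Formulas}

\begin{lemma}\label{lem:swap}
Let $\Sigma^*$ act from the left on a finite set $S$, so that $\epsilon s=s$
and $(uv)s=u(vs)$, and let $A\subseteq S$. With $u,v$ ranging over $\Sigma^*$
and $s$ over $S$,
\[
  \forall u\,\exists v\,\forall s.\ uvs\in A
  \quad\Longleftrightarrow\quad
  \forall s\,\exists v\,\forall u.\ uvs\in A .
\]
\end{lemma}
\begin{proof}
From either side we obtain one word $w$ with $uwS\subseteq A$ for all $u$.
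Taking $v=w$ then gives the other side.

Assume the left side, and choose $w$ with $|wS|$ minimal. For every $v$ we have
$wvS\subseteq wS$, and hence $wvS=wS$. Given $u$, the assumption applied to
$uw$ yields a $v$ with $uwvS\subseteq A$. Therefore $uwS\subseteq A$.

Assume the right side. It says that each element of $S$ is sent by some word
into $D=\{s\mid\forall u.\ us\in A\}$. Every word maps $D$ into $D$. Choose $w$
with $|wS\setminus D|$ minimal. If there were an $s\in wS\setminus D$, a word
$v$ with $vs\in D$ would give $|vwS\setminus D|<|wS\setminus D|$. Therefore
$wS\subseteq D$.\qed
\end{proof}

\begin{theorem}\label{thm:ltl}
Refutability and monitorability of LTL formulas are both \pspace-complete.
\end{theorem}
\begin{proof}
Fix a formula $\psi$. For $t\in\Sigma^\omega$, let $\type(t)$ be the set of
subformulas of $\psi$ that $t$ satisfies, and let
$S=\{\type(t)\mid t\in\Sigma^\omega\}$. For a letter $\sigma$, one computes
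$\type(\sigma t)$ from $\sigma$ and $\type(t)$ in polynomial time, working from
smaller subformulas to larger ones. Propositions are read from $\sigma$, and
Boolean connectives are evaluated directly. The formula $\X\chi$ holds iff
$\chi\in\type(t)$. The formula $\chi\Until\chi'$ holds iff $\chi'$ holds, or
$\chi$ holds and $\chi\Until\chi'\in\type(t)$. Hence
\[
  u\,\type(t):=\type(ut)
\]
is a well-defined action on $S$, and componentwise on $S\times S$.

A word is bad iff it maps $S$ into $A=\{s\mid\psi\notin s\}$. So refutability
is the left side of Lemma~\ref{lem:swap}. Write $s\to^*s'$ if $s'=vs$ for some
word $v$. The right side of the lemma reads
\[
  \forall s\in S\ \exists s'.\ \bigl(s\to^*s'\ \wedge\
  \forall s''.\ (s'\to^*s''\Rightarrow s''\in A)\bigr).
\]
Evaluate this by three nested loops over sets of subformulas. A set $s$ lies in
$S$ iff the conjunction of its members and of the negations of all other
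subformulas is satisfiable. The relation $\to^*$ is tested by guessing letters
one at a time and storing only the current type. Both tests are in \pspace, and
so is the whole procedure.

A word is good or bad iff it maps $S\times S$ into
$\{(s_1,s_2)\mid\psi\in s_1\Leftrightarrow\psi\in s_2\}$. The same procedure,
run on pairs, therefore decides monitorability.

For hardness, map an LTL formula $\chi$ to $\psi_\chi=\F\chi\wedge\G\F c$,
where $c$ is fresh. If $\chi$ is unsatisfiable, all finite words are bad.
Otherwise no finite word is good or bad: appending $\emptyset^\omega$ violates
$\psi_\chi$, while appending a model of $\chi$ with $c$ added everywhere
satisfies it. So $\psi_\chi$ is refutable iff it is monitorable iff $\chi$ is
unsatisfiable.\qed
\end{proof}

\begin{example}
For $\psi=\G a$, prepending the letter $\emptyset$ removes $\psi$ from any
type, and no further letter restores it. So $\G a$ is refutable. For
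$\psi=\G\F a$, prepending a letter never changes whether a type contains
$\psi$. Two types that disagree on $\psi$ disagree forever, so $\G\F a$ is not
monitorable.
\end{example}

\subsection{HyperLTL Formulas}

\begin{theorem}\label{thm:hyper}
For alternation-free HyperLTL formulas, it is \pspace-complete to decide
(1)~condition~\eqref{C}, and (2)~monitorability in the bounded sequential
model.
\end{theorem}
\begin{proof}
Let $\varphi$ be universal with body $\psi$. Test in polynomial space whether
$\psi$ is valid. If so, both answers are yes. Otherwise (1) asks whether $\psi$
is refutable, and we claim that (2) asks whether $\varphi^1$ is refutable.
Theorem~\ref{thm:ltl} then gives both upper bounds.

By Lemma~\ref{lem:good}, only bad sets are conclusive. Since subsets of models
are models, $\{u\}$ is bad for $\varphi$ iff $u$ is bad for $\varphi^1$. The
requirement for singletons $U$ is thus exactly refutability of $\varphi^1$. It
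implies the requirement for every nonempty $U$: replacing a longest word of $U$
by a bad extension gives a bad set of the same size that extends $U$.

Both lower bounds follow by taking $\forall\pi.\,\psi_\chi$, whose body is
never valid.

If $U=\emptyset$ is admitted in (2), then $\emptyset$ must itself be
conclusive. It is not bad, because the empty trace set satisfies $\varphi$. By
Lemma~\ref{lem:good}, the problem becomes validity of $\psi$, which is again
\pspace-complete.\qed
\end{proof}

In all three models, a verdict must survive the addition of arbitrary further
traces. Suppose instead that the monitor knows that there are only $b$
executions, and reads them in lockstep. It is then monitoring the LTL formula
$\varphi^b$.

\begin{corollary}\label{cor:closed}
Given a HyperLTL formula $\varphi$ with $k$ quantifiers and $b\ge1$ in unary,
deciding whether $\varphi^b$ is monitorable is \pspace-complete for each fixed
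$k$, and \expspace-complete if $k$ is not fixed.
\end{corollary}
\begin{proof}
The unfolding consists of $b^k$ copies of the body, so Theorem~\ref{thm:ltl}
gives both upper bounds. With $b=1$ it also gives \pspace-hardness.

Satisfiability of formulas
$\varphi=\exists\pi_1\dots\exists\pi_b\forall\pi'_1\dots\forall\pi'_m.\,\psi$
with $b\ge1$ is \expspace-complete~\cite{FH}. Using a marker as in~\cite{BCFHK},
let $\hat\varphi$ have the same quantifiers and the body
$\F(c_{\pi_1}\wedge\X\G\neg c_{\pi_1}\wedge\psi)$, where $c$ is fresh. In a
model of $\hat\varphi$, the suffixes that start at the position of the last $c$
on $\pi_1$ form a model of $\varphi$. So if $\varphi$ is unsatisfiable, every
word is bad for $\hat\varphi^b$.

If $\varphi$ is satisfiable, the witnesses for $\pi_1,\dots,\pi_b$ form a model
by themselves. Appending them to any finite word with $b$ tracks, with $c$ set
at the first appended position and never afterwards, satisfies $\hat\varphi^b$.
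Appending $\{c\}^\omega$ on all tracks violates it. So no word is good or
bad.\qed
\end{proof}

\section{Undecidability of Monitorability}\label{sec:undec}

We now show that Theorem~\ref{thm:hyper}(2) extends neither to the unbounded
model nor to arbitrary formulas.

\subsection{The Unbounded Sequential Model}

\begin{lemma}\label{lem:unbounded}
Under either reading of the definition, a formula is monitorable in the
unbounded sequential model iff it has a conclusive set.
\end{lemma}
\begin{proof}
Every set extends $U=\emptyset$, so monitorability yields a conclusive set.
Conversely, if $W$ is conclusive, then $U\cup W$ is a conclusive extension
of~$U$.\qed
\end{proof}

\begin{example}
The formula $\forall\pi.\,a_\pi$ is monitorable, since a new trace that starts
without $a$ refutes it. Its body is not valid, and the one-letter word $\{a\}$
has no bad extension. So~\eqref{C} does not characterize monitorability in this
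model, contrary to~\cite[Theorem~1]{FHST}.
\end{example}

We reduce from the halting problem for deterministic two-counter machines
started with both counters zero, which is complete for the recursively
enumerable (r.e.) sets~\cite{Minsky}. Depending on the state and on which
counters are zero, a rule of such a machine $M$ selects the next state and
changes each counter by $0$, $+1$, or $-1$, never going below zero. A
configuration has no successor exactly when its state is the halting state.

Represent states by subsets of a set $P$ of propositions, and let $\ap$ consist
of $P$ and three further propositions $a^1,a^2,c$. Unused subsets of $P$ count
as unreachable states that loop. A trace \emph{encodes} the configuration
$(q,n_1,n_2)$ if its first letter meets $P$ in $q$ and each $a^i$ first occurs
at position $n_i\ge0$. A finite trace containing both $a^i$ encodes exactly one
configuration, and all its extensions encode the same one. The formulas
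\[
  \mathit{eq}(x,y)=(\neg x\wedge\neg y)\Until(x\wedge y),
  \qquad
  \mathit{inc}(x,y)=\neg y\wedge\mathit{eq}(x,\X y)
\]
say that $x$ and $y$ both occur, and that $y$ first occurs together with the
first $x$, or one step after it, respectively.

For each rule, form the conjunction that fixes the states of $\pi$ and $\pi'$,
tests each counter by $a^i_\pi$ (zero) or $\neg a^i_\pi$ (nonzero), and
expresses its change by $\mathit{eq}(a^i_\pi,a^i_{\pi'})$,
$\mathit{inc}(a^i_\pi,a^i_{\pi'})$, or $\mathit{inc}(a^i_{\pi'},a^i_\pi)$. Let
$\step(\pi,\pi')$ be the disjunction over all rules. It holds iff $\pi$ encodes
a configuration and $\pi'$ encodes its successor. Let $\init(\pi)$ say that
$\pi$ encodes the initial configuration, and let $\halt(\pi)$ say that its state
is the halting state. Both are conditions on the first letter. Finally, put
$\marked(\pi)=\G\F c_\pi$. No finite prefix determines whether a trace is
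marked.

\begin{theorem}\label{thm:unbounded}
Monitorability of alternation-free HyperLTL formulas in the unbounded
sequential model is r.e.-complete. It is undecidable already for formulas with
two universal quantifiers.
\end{theorem}
\begin{proof}
Consider
\begin{align*}
  \varphi_M=\forall\pi.\forall\pi'.\quad
   &\bigl(\init(\pi)\rightarrow\marked(\pi)\bigr)\\
   {}\wedge{}&\bigl(\marked(\pi)\wedge\step(\pi,\pi')
       \rightarrow\marked(\pi')\bigr)\\
   {}\wedge{}&\bigl(\halt(\pi)\rightarrow\neg\marked(\pi)\bigr).
\end{align*}
The first conjunct is not valid. By Lemmas~\ref{lem:good}
and~\ref{lem:unbounded}, $\varphi_M$ is therefore monitorable iff it has a bad
set. We show that this is the case iff $M$ halts.

If $M$ halts, let $U$ consist of one finite encoding of each configuration of
its run. A model extending $U$ would contain encodings $t_0,\dots,t_n$ of these
configurations, listed in order. The first conjunct makes $t_0$ marked, the
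second makes each later $t_j$ marked, and the third then fails for $t_n$. So
$U$ is bad.

If $M$ does not halt, let $U$ be any finite set. For $u\in U$, the word
$u\{a^1,a^2\}$ encodes a configuration. Append $\{c\}^\omega$ to this word if
the configuration occurs in the run of $M$, and $\emptyset^\omega$ otherwise.
The resulting set extends $U$, and its marked traces are exactly those with a
reachable configuration. All three conjuncts hold, so $U$ is not bad.

For membership, let $\varphi$ be universal. Accept if its body is valid, and
otherwise search for a bad set. Since subsets of models are models,
$\{u_1,\dots,u_b\}$ is bad iff $\varphi^b$ has no model whose $i$-th track
starts with $u_i$ for each $i$. This is an LTL satisfiability question.\qed
\end{proof}

\begin{remark}
Restricting to one quantifier does not restore the \pspace{} bound. For fresh
$c$, the same two lemmas show that $\forall\pi.\,\psi\wedge\G\F c_\pi$ is
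monitorable iff $\psi$ has a bad prefix. Deciding the latter is
\expspace-complete~\cite{KV}.
\end{remark}

\subsection{Formulas with Alternation}

\begin{theorem}\label{thm:alternation}
Monitorability of $\exists\forall\exists$ HyperLTL formulas is undecidable in
each of the three models of Section~\ref{sec:defs}. In the parallel model this
holds for every fixed $b\ge1$.
\end{theorem}
\begin{proof}
Consider
\[
  \exists\pi_0.\forall\pi.\exists\pi'.\
  \init(\pi_0)\wedge\marked(\pi_0)\wedge
  \bigl(\marked(\pi)\rightarrow\step(\pi,\pi')\wedge\marked(\pi')\bigr).
\]
A model yields an infinite run of $M$. So if $M$ halts, every finite set,
including $\emptyset$, is bad, and $V=U$ meets all three definitions.

Suppose that $M$ does not halt. For any finite $U$, the set
$\{u\,\emptyset^\omega\mid u\in U\}$ has no marked trace and violates the
formula. Adding a marked encoding of each configuration of the run turns it
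into a model. So no set is conclusive, and all three definitions fail.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

With the definitions of~\cite{FHST}, monitorability of alternation-free
HyperLTL formulas is undecidable when a continuation may increase the number of
traces, and \pspace-complete when it may not. The polynomial space bound, like
those for condition~\eqref{C} and for LTL, follows from two facts: prefixes act
deterministically on types, and for a finite action the quantifiers over
prefixes and over types can be exchanged.

\begin{thebibliography}{99}
\bibitem{Bauer} A.~Bauer. Monitorability of $\omega$-regular languages.
arXiv:1006.3638, 2010.
\bibitem{BCFHK} R.~Beutner, D.~Carral, B.~Finkbeiner, J.~Hofmann, and
M.~Kr\"otzsch. Deciding hyperproperties combined with functional
specifications. In \emph{LICS}, 2022. arXiv:2205.15138.
\bibitem{Cerny} J.~\v{C}ern\'y. A remark on homogeneous experiments with finite
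automata (in Slovak). \emph{Matematicko-fyzik\'alny \v{c}asopis}, 14, 1964.
\bibitem{HyperLTL} M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski,
M.~N. Rabe, and C.~S\'anchez. Temporal logics for hyperproperties. In
\emph{POST}, 2014.
\bibitem{CS} M.~R. Clarkson and F.~B. Schneider. Hyperproperties.
\emph{Journal of Computer Security}, 18(6), 2010.
\bibitem{DMW} V.~Diekert, A.~Muscholl, and I.~Walukiewicz. A note on monitors
and B\"uchi automata. arXiv:1507.01020, 2015.
\bibitem{FH} B.~Finkbeiner and C.~Hahn. Deciding hyperproperties. In
\emph{CONCUR}, 2016. arXiv:1606.07047.
\bibitem{FHST} B.~Finkbeiner, C.~Hahn, M.~Stenger, and L.~Tentrup. Monitoring
hyperproperties. arXiv:1807.00758, July 2018.
\bibitem{FHSTj} B.~Finkbeiner, C.~Hahn, M.~Stenger, and L.~Tentrup. Monitoring
hyperproperties. \emph{Formal Methods in System Design}, 54, 2019.
\bibitem{FS} B.~Finkbeiner and H.~Sipma. Checking finite traces using
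alternating automata. \emph{Formal Methods in System Design}, 24(2), 2004.
\bibitem{KV} O.~Kupferman and G.~Vardi. On relative and probabilistic finite
counterability. In \emph{CSL}, LIPIcs 41, pages 175--192, 2015.
\bibitem{MZ} C.~Mascle and M.~Zimmermann. The keys to decidable HyperLTL
satisfiability: Small models or very simple formulas. In \emph{CSL}, 2020.
arXiv:1907.05070.
\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite
Machines}. Prentice-Hall, 1967.
\bibitem{PH} D.~Peled and K.~Havelund. Refining the safety--liveness
classification of temporal properties according to monitorability. In
\emph{Models, Mindsets, Meta}, LNCS, pages 218--234. Springer, 2019.
\bibitem{PZ} A.~Pnueli and A.~Zaks. PSL model checking and run-time
verification via testers. In \emph{FM}, 2006.
\bibitem{RSX} N.~Rampersad, J.~Shallit, and Z.~Xu. The computational complexity
of universality problems for prefixes, suffixes, factors, and subwords of
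regular languages. \emph{Fundamenta Informaticae}, 116:223--236, 2012.
\bibitem{Savitch} W.~J. Savitch. Relationships between nondeterministic and
deterministic tape complexities. \emph{Journal of Computer and System
Sciences}, 4(2), 1970.
\bibitem{SC} A.~P. Sistla and E.~M. Clarke. The complexity of propositional
linear temporal logics. \emph{Journal of the ACM}, 32(3), 1985.
\end{thebibliography}
\end{document}
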